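# Learning Optimal Tracking from a Periodic Desired Trajectory: A Sharp Excitation Threshold for Analytic Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate dynamic programming usually relies on a probing signal, and it has been asked whether the desired trajectory can supply the excitation instead. The question is answered here for unknown real-analytic control affine systems with $n\ge2$ states, and for smooth periodic desired trajectories along which the linearization satisfies the controllability rank condition. One inequality along the trajectory is necessary and sufficient for learning the value function and the policy on a fixed tube, to within a power of the disturbance level, while the tracking error remains proportional to that level. The controller that achieves this uses neither probing nor the steady-state control. It requires small disturbances and one initial period of sufficiently accurate tracking. The inequality has a sharp spectral threshold. It fails whenever the Fourier coefficients of the trajectory are $O(\exp(-ck^{1/s}))$ with $s<n$. It holds almost surely for nondegenerate trajectories generated by a Gaussian Fourier series whose amplitudes decay no faster than $\exp(-Ck^{1/s})$ with $s>n$.

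## I. Introduction

Approximate dynamic programming (ADP) learns an optimal policy by reducing the residual of the Hamilton–Jacobi–Bellman (HJB) equation, called the Bellman error (BE). Online actor-critic methods such as [1], [2] represent the value function by a neural network (NN) and assume that a closed-loop regressor is persistently exciting (PE). In practice a probing signal is added for this purpose, at the expense of tracking accuracy.

Kamalapurkar, Dinh, Bhasin and Dixon [1] extended this approach to infinite-horizon tracking. Their conclusion asks for a solution that does not use the steady-state control, and for a formulation in which PE along the desired trajectory is enough. The second request faces a dimensional obstacle. A system that tracks a periodic trajectory visits only a curve, while the policy is needed on an open set. Moreover, the input on a simple closed curve is a function of the state, so the drift and the control effectiveness are observed only in one combination. PE of a fixed regressor does not remove this obstacle, because adding neurons lowers the excitation level as well as the reconstruction error.

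For linear systems, the richness required of a reference is determined by its spectral lines [3]. For nonlinear tracking, the method of [4] avoids probing when the control effectiveness is known, but it assumes rank conditions on recorded data and on extrapolation points. Sinusoids that excite a fixed monomial basis are constructed in [5], where the basis is assumed to be exact. The parametric regret bounds in [6] are logarithmic under the assumption that the optimal policy is PE. Autonomous analytic systems that are determined by one trajectory are characterized in [7], with noise estimates under a mixing assumption.

The size of a curve, as seen by analytic functions, has also been studied in pluripotential theory. A smooth curve need not be pluripolar [8], but curves of Gevrey order less than $n$ in $\mathbb C^n$ are pluripolar [9], [10]. Those results involve neither a differential constraint nor an input.

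In this paper the drift and the control effectiveness are both unknown analytic functions, the system may be underactuated, and the desired trajectory is periodic with a controllable linearization. An excitation condition is stated along the desired trajectory, with no reference to a basis. Theorem 1 locates its spectral threshold at Gevrey order $n$. The negative half of that theorem is a quantitative form of [9]. The positive half, which is the main technical step, shows that almost every nondegenerate trajectory above the threshold satisfies the condition. Theorem 2 gives a locally convergent controller without probing, whose constants are independent of the number of neurons. Theorem 3 shows that the condition is necessary for any controller with comparable guarantees. Below the threshold, even probing whose size is a fixed positive power of the disturbance level does not help.

## II. Formulation of the optimal tracking problem

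Consider
$$\dot x=f(x)+g(x)u+d(t),\qquad x\in X=[-1,1]^n,\quad u\in\mathbb R^m,\quad n\ge2, \tag{1}$$
where $x$ is measured and $d$ is a locally square-integrable disturbance. Throughout, $c$ and $C$ are positive constants that may change from line to line.

For $\varrho>1$, let $E_\varrho\subset\mathbb C^n$ be the product of $n$ open ellipses with foci $\pm1$ and semi-axis sum $\varrho$. The tensor Chebyshev polynomials satisfy $|T_\nu|\le\varrho^{|\nu|}$ on $E_\varrho$.

**Assumption 1.** The functions $f$ and $g$ are real analytic near $X$, and $g$ has full column rank on $X$. Constants $\varrho_0>1$ and $\bar W$ are known such that the coefficients of $(f,g)$ in the basis $\varrho_0^{-|\nu|}T_\nu$ have Euclidean norm at most $\bar W$.

Such constants exist for every analytic pair. By the Cauchy–Schwarz inequality, all expansions with coefficient norm at most $\bar W$ are uniformly bounded on $E_\varrho$ when $\varrho<\varrho_0$.

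**Assumption 2.** The desired trajectory $x_d$ is known, is $C^\infty$ with period one, and lies in the interior of $X$. It satisfies $\dot x_d=f(x_d)+g(x_d)u_d$ for some $u_d$, which is not known. Let $A=\partial_x(f+gu)$ and $B_0=g$ be evaluated along $(x_d,u_d)$, and let $B_{i+1}=\dot B_i-AB_i$. For some $p$, the controllability rank condition [11]
$$\operatorname{rank}[B_0,\dots,B_p]=n \tag{2}$$
holds at some time.

With $e=x-x_d$ and $\mu=u-u_d$, the undisturbed error dynamics are
$$\dot e=F(e,t)+g(x)\mu,\qquad F=f(x)-f(x_d)+\big(g(x)-g(x_d)\big)u_d. \tag{3}$$
The local cost is $r(e,\mu)=e^TQe+\mu^TR\mu$, with $Q$ and $R$ positive definite. The value $V^*(e,t)$ is the infimum of $\int_t^\infty r$ over solutions of (3) that remain in $X$. The phase $t\in\mathbb T=\mathbb R/\mathbb Z$ takes the place of $x_d$ in the concatenated state of [1].

Let $\nabla$ be the row gradient with respect to $e$. The policy and the BE of a function $V$ are
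$$\mu_V=-\tfrac12R^{-1}g^T\nabla V^T,\qquad \mathcal B[V]=\partial_tV+\nabla V F+e^TQe-\mu_V^TR\mu_V. \tag{4}$$
Completing the square shows that, along (3),
$$\dot V+r(e,\mu)=\mathcal B[V]+(\mu-\mu_V)^TR(\mu-\mu_V). \tag{5}$$
Also $\big|\frac{d}{dt}|e|^2\big|\le Cr$. Hence every solution of finite cost tends to zero and satisfies
$$\sup_{\tau\ge t}|e(\tau)|^2\le C\int_t^\infty r. \tag{6}$$
In particular, $V^*\ge c|e|^2$.

**Assumption 3.** Radii $0<e_0<e_1$ are known, defining tubes $\mathcal Z_i=\{|e|\le e_i\}\times\mathbb T$, with $x_d+e\in X$ on $\mathcal Z_1$. On $\mathcal Z_1$, the function $V^*$ is $C^3$ and $\mathcal B[V^*]=0$. Under $\mu^*=\mu_{V^*}$, solutions that start in $\mathcal Z_0$ remain in $\mathcal Z_1$.

The radii need not be small. Lemma 1 shows that sufficiently small radii always satisfy the assumption.

## III. Approximate optimal solution

The weights are updated once per period. Let $\|\cdot\|_j$ denote the $L^2$ norm on $[j,j+1]$.

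Let $\sigma(x)$ list the functions $\varrho_0^{-|\nu|}T_\nu(x)$ with $|\nu|\le k_j$, and set $\omega=\sigma(x)\otimes(1,u)$. Let $\epsilon_j$ be the uniform error on $X$ caused by truncating $(f,g)$ at degree $k_j$. It decays exponentially in $k_j$. At time $j+1$, the identifier computes
$$\hat W_j\in\operatorname*{arg\,min}_{\|W\|\le\bar W}\ \|\dot x-W^T\omega(x,u)\|_j^2. \tag{7}$$
The minimizers depend on $\dot x$ only through $\int\omega\,dx^T$. Write $\hat W_j^T\omega=\hat f+\hat gu$, and estimate the steady-state control by
$$\hat u_j=\hat g(x_d)^+\big(\dot x_d-\hat f(x_d)\big), \tag{8}$$
where $+$ denotes the pseudoinverse. Substituting $(\hat f,\hat g,\hat u_j)$ for $(f,g,u_d)$ in (3) and (4) defines $\hat F$ and $\hat{\mathcal B}$. Evaluating the BE through an identifier follows [4]. Here the only data are those from the last period of tracking.

The critic is a finite NN $W_c^T\sigma_c(e,t)$. Its basis functions are $C^3$ and periodic, and they vanish with their gradients at $e=0$. Let $\mathcal V_j$ be the set of these networks with $C^3(\mathcal Z_1)$ norm at most a known constant $\bar v>\|V^*\|_{C^3}$. The reconstruction error is
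$$\epsilon_{c,j}=\min_{V\in\mathcal V_j}\|V-V^*\|_{C^3(\mathcal Z_1)}.$$
Polynomials in $e$ with trigonometric coefficients make this error arbitrarily small. The critic update is
$$\hat V_j\in\operatorname*{arg\,max}\Big\{\int_{\mathcal Z_0}V\ :\ V\in\mathcal V_j,\ \hat{\mathcal B}[V]\ge0\text{ on }\mathcal Z_1\Big\}. \tag{9}$$
This is the subsolution approach to ADP [12]. The program is convex because $\hat{\mathcal B}$ is concave in $V$, and $V=0$ is feasible. On $[j+1,j+2]$ the controller is
$$u=\hat u_j(t)+\hat\mu_j(e,t),\qquad \hat\mu_j=-\tfrac12R^{-1}\hat g^T\nabla\hat V_j^T. \tag{10}$$

The excitation condition concerns scalar functions
$$\phi(x,u)=\phi_0(x)+\sum_{i=1}^m\phi_i(x)u_i.$$
Let $\mathcal A_\varrho$ consist of those whose coefficients $\phi_i$ are holomorphic and bounded by one on $E_\varrho$, and real on $X$. Define
$$\|\phi\|_Y=\max_i\sup_Y|\phi_i|,\qquad \|\phi\|_{\rm des}=\|\phi(x_d,u_d)\|_{L^2(0,1)}.$$

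**Definition 1.** The desired trajectory is *analytically exciting* if, for every $\varrho>1$, there are $C,\alpha>0$ such that
$$\|\phi\|_X\le C\|\phi\|_{\rm des}^{\alpha}\qquad\text{for all }\phi\in\mathcal A_\varrho. \tag{11}$$

The property is unchanged by an invertible affine change of input with coefficients analytic in $x$.

By Bernstein's inequality, a polynomial of degree $k$ that is bounded by one on $X$ is bounded by $\varrho^{nk}$ on $E_\varrho$. Therefore (11) implies that the polynomial regressor of every degree $k\ge1$ is PE along the desired trajectory, with level at least $C^{-k}$.

## IV. Stability Analysis

The perturbation, the tracking error and the learning error in period $j$ are measured by
$$\delta_j=\|d\|_j+\epsilon_j,\qquad \rho_j=\sup_{[j,j+1]}|e|+\|u-u_d\|_j,\qquad \Delta_j=\sup_{\mathcal Z_0}\big(|\hat V_j-V^*|+|\hat\mu_j-\mu^*|\big).$$
Lemmas 1 and 2 treat the optimal control problem and one update. Lemmas 3–5 lead to the excitation threshold, after which the closed-loop results are stated. The first lemma is a periodic version of the classical local construction in [13].

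**Lemma 1.** Under Assumptions 1 and 2, Assumption 3 holds for suitably small radii. The same radii, and a common $C^4$ bound on the value function, serve for all systems that admit $x_d$ and are sufficiently close to $(f,g)$ in $C^\infty(X)$.

*Proof.* By (2), the periodic linearization is controllable. Its Riccati equation therefore has a positive definite, periodic, stabilizing solution $P(t)$ [14]. Hence the origin is a hyperbolic fixed point of the period map of the Hamiltonian system associated with (4). The stable subspace at time $t$ is the graph of $2P(t)$.

By the stable manifold theorem, the stable manifold is locally a smooth graph over $e$. Its size and its derivatives of any fixed order are controlled uniformly under small perturbations. The flow preserves the symplectic form and contracts tangent vectors of this manifold, so the manifold is Lagrangian. It is thus the graph of $\nabla V$, where $V=e^TPe+O(|e|^3)$.

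Invariance gives $\nabla\mathcal B[V]=0$. Since $\mathcal B[V]$ vanishes at $e=0$, it vanishes identically. By (5), the policy $\mu_V$ has cost $V$ for small $e$. By (6), any solution with no greater cost stays in the domain of $V$, and (5) then shows that its cost is at least $V$. Thus $V=V^*$ near $e=0$. The last part of Assumption 3 follows from (6). ∎

**Lemma 2.** Suppose Assumptions 1–3 and (11) hold. There are $C,\alpha>0$, independent of the network sizes, such that if $\rho_j$, $\delta_j$ and $\epsilon_{c,j}$ are sufficiently small, then
$$\|\hat u_j-u_d\|_{L^2(0,1)}\le C\delta_j+C(\delta_j+\rho_j)^\alpha\rho_j. \tag{12}$$
Moreover, with $\iota_j=C(\delta_j+\rho_j+\epsilon_{c,j})^\alpha$,
$$|\hat V_j-V^*|\le\iota_j|e|^2,\qquad |\hat\mu_j-\mu^*|\le\iota_j|e|\qquad\text{on }\mathcal Z_0. \tag{13}$$

*Proof.* Let $\phi=(\hat f-f)+(\hat g-g)u$, and let $\eta$ be the $C^1(X)$ norm of its coefficients. For a fixed $\varrho<\varrho_0$, each component of $\phi$ belongs to $C\mathcal A_\varrho$. In particular $\eta\le C$, and interpolation gives $\eta\le C\|\phi\|_X^{1/2}$.

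The truncated true weights are feasible in (7), so $\|\phi(x,u)\|_j\le C\delta_j$. Replacing $(x,u)$ by $(x_d,u_d)$ yields
$$\|\phi\|_{\rm des}\le C\delta_j+C\eta\rho_j.$$
By (11), after decreasing $\alpha$, one obtains $\eta\le C(\delta_j+\rho_j)^\alpha$. Thus $\hat g$ has full rank, and
$$\hat u_j-u_d=-\hat g(x_d)^+\phi(x_d,u_d).$$
This proves (12). It also gives $|\hat u_j-u_d|\le C\eta$, and hence $|\hat F-F|\le C\eta|e|$. Consequently
$$|\hat{\mathcal B}[V]-\mathcal B[V]|\le C\eta|e|^2\qquad\text{for all }V\in\mathcal V_j.$$

Let $V_0\in\mathcal V_j$ attain $\epsilon_{c,j}$, and put $\eta'=\eta+\epsilon_{c,j}$. Then $\hat{\mathcal B}[V_0]\ge-C\eta'|e|^2$. By concavity,
$$\hat{\mathcal B}[(1-\lambda)V_0]\ge(1-\lambda)\hat{\mathcal B}[V_0]+\lambda e^TQe.$$
So $(1-\lambda)V_0$ is feasible in (9) for some $\lambda\le C\eta'$, and $\int_{\mathcal Z_0}(\hat V_j-V^*)\ge-C\eta'$.

On the other hand, $\mathcal B[\hat V_j]\ge-C\eta|e|^2$. Integrating (5) along an optimal trajectory gives $\hat V_j\le(1+C\eta)V^*$ on $\mathcal Z_0$. The two bounds imply $\|\hat V_j-V^*\|_{L^1(\mathcal Z_0)}\le C\eta'$.

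Both functions are bounded in $C^3$, so the Gagliardo–Nirenberg inequality gives
$$\|\hat V_j-V^*\|_{C^2(\mathcal Z_0)}\le C(\eta')^{1/(n+4)}.$$
Their difference vanishes with its gradient at $e=0$, and (13) follows. ∎

Let $D(x,h)\subset\mathbb C^n$ be the closed polydisc of radius $h$ about $x$. The next lemma is a Remez-type estimate of the kind developed in [15]. A proof of the required form is included.

**Lemma 3.** Let $\Psi$ be holomorphic and bounded by one on $E_\varrho$.

(a) For every cube $Y\subset X$, $\|\Psi\|_Y\ge\|\Psi\|_X^{a_Y}$. The exponent $a_Y>0$ depends only on $n$, $\varrho$ and the side length of $Y$.

(b) For all sufficiently small $h$ and all $K,L>0$, the set
$$S=\Big\{x\in X:\ \max_{D(x,h)}|\Psi|\ge2^{-K},\ \ |\Psi(x)|\le2^{-K-L}\Big\}$$
has volume at most $Ch^{cL/K}$. The constants depend only on $n$ and $\varrho$.

*Proof.* Cartan's estimate [16, Lecture 11] is used in the following form. Suppose $\psi$ is holomorphic and bounded by one on $|\zeta|\le6h$, with $|\psi(0)|\ge2^{-a}$ and $a>0$. Then $\{|\zeta|\le h:|\psi|\le2^{-\tau a}\}$ is covered by discs of total radius at most $Ch2^{-\tau}$.

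This has the following consequence, for some $\Lambda=\Lambda(n)\ge2$. If $x$ is real, $|\Psi|\le1$ on $D(x,\Lambda h)$, and $\max_{D(x,h)}|\Psi|\ge2^{-a}$, then
$$\operatorname{vol}\{y\in D(x,h)\cap\mathbb R^n:\ |\Psi(y)|\le2^{-\tau a}\}\le Ch^n2^{-c\tau}. \tag{14}$$
To see this, start from a maximizing point. Apply Cartan's estimate in each coordinate in turn, with a large fixed $\tau$, to reach a real point $y_0\in D(x,h)$ with $|\Psi(y_0)|\ge2^{-Ca}$. Then apply it on every real line through $y_0$ and integrate in polar coordinates.

Fix $h_0<1$ with $D(x,h_0)\subset E_\varrho$ for all $x\in X$. The function $M_x(h)=\log_2\max_{D(x,h)}|\Psi|$ is convex in $\log h$, and $M_x(h_0)\le0$. For $\Lambda h<h_0$, therefore,
$$M_x(\Lambda h)\le(1-\theta)M_x(h),\qquad\theta=\frac{\log\Lambda}{\log(h_0/h)}<1. \tag{15}$$

If $|x-x'|_\infty\le h$, then $D(x',h)\subset D(x,\Lambda h)$. Iterating (15) along a chain of such points gives $M_x(h)\ge C(h)\log_2\|\Psi\|_X$ for all $x\in X$. Applying (14) at the center of $Y$ proves (a).

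For $x\in S$, (15) gives $M_x(\Lambda h)-M_x(h)\le\theta K$. Apply (14) to $2^{-M_x(\Lambda h)}\Psi$ with $a=\theta K$ and $\tau=L/(\theta K)$. Since $M_x(\Lambda h)\ge-K$, the result is
$$\operatorname{vol}(S\cap D(x,h))\le Ch^nh^{cL/K}.$$
At most $Ch^{-n}$ such polydiscs are needed to cover $S$, which proves (b). ∎

### A. Excitation conditions and trajectory selection

A desired trajectory must satisfy the dynamics. A family of such trajectories is obtained from the periodic solutions of
$$\dot x=f(x)+g(x)u,\qquad u=\kappa_0(x,t)+\kappa_1(x,t)w(t), \tag{16}$$
where $\kappa_0$ and $\kappa_1$ are smooth and periodic in $t$, and $\kappa_1$ is invertible. A solution of period one is called *regular* if it satisfies Assumption 2 and if $1$ is not one of its Floquet multipliers. Equation (16) only parametrizes desired trajectories. It is not used by the controller.

Let
$$w(t)=\sum_{k\ge0}a_k\big(\xi_k\cos2\pi kt+\xi_k'\sin2\pi kt\big),\qquad a_k\ge c\exp(-Ck^{1/s}), \tag{17}$$
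where $\xi_k,\xi_k'$ are independent standard Gaussian vectors in $\mathbb R^m$. The amplitudes $a_k$ decay faster than every power of $k$, so $w$ is smooth. The factor $c$ may be arbitrarily small.

For Lemmas 4 and 5, assume $s>n$. Fix $\gamma$ and $\varepsilon>0$ with
$$(1+\varepsilon)/s<\gamma<1/n.$$
Consider a regular solution for a smooth input $w^0$, with index $p$ in (2). Choose an integer $l$ with $\varepsilon(l-1)\ge p+4$, and set $q=l+2p+2$.

By the implicit function theorem, every $w$ uniformly close to $w^0$ has a unique nearby periodic solution $z_w=(x_w,u_w)$. The map $w\mapsto z_w$ is $C^2$ for the uniform norms. Choose a $C^q$ ball $\mathcal U$ about $w^0$ so small that the following hold on the ball of twice its radius:

- the map has bounded first and second derivatives;
- $z_w$ is bounded in $C^q$ and takes values in $X\times U$, for a fixed ball $U$;
- $1$ is not a multiplier, and (2) holds uniformly near a fixed closed interval $I$ of length less than $1/2$.

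Call this family a *branch*. Since $C^\infty(\mathbb T)\times\mathbb R^n$ is separable and metrizable, countably many branches contain all regular solutions. It suffices to study one branch.

**Lemma 4.** Let $t_1,\dots,t_M\in I$ have spacing $|I|/M$. For all large $M$, uniformly in the position of this grid, every Borel set $\mathcal E\subset\mathbb R^{M(n+m)}$ satisfies
$$\mathbb P\big(w\in\mathcal U,\ (z_w(t_i))_{i\le M}\in\mathcal E\big)\le\frac CM+2^{M^{1+\gamma}}\operatorname{vol}(\mathcal E). \tag{18}$$

*Proof.* Let $N=\lceil M^{1+\varepsilon}\rceil$. Let $\mathcal T$ be the space of $\mathbb R^m$-valued trigonometric polynomials of degree at most $N$, with the Euclidean norm of the coefficients. Fix $w'$ in the doubled ball, and let $J$ be the derivative of $w\mapsto(z_w(t_i))_i$ at $w'$, restricted to $\mathcal T$.

*Step 1: $J$ has a right inverse of norm at most $M^C$.* The construction uses the algebraic solvability method in [17, Section 1.3]. Along $z_{w'}$, put $\mathcal L(y,v)=\dot y-Ay-B_0v$. Define differential operators by
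$$\mathcal D_0v=(0,-v),\qquad\mathcal D_{i+1}v=(B_iv,0)-\mathcal D_i\dot v.$$
Induction gives $\mathcal L\mathcal D_iv=B_iv$. By (2), there are matrices $\Gamma_i(t)$ near $I$ for which $\sum_{i\le p}B_i\Gamma_i$ is the identity. Thus $\mathcal R=\sum_i\mathcal D_i\Gamma_i$ is a differential operator of order at most $p$, and it is a right inverse of $\mathcal L$.

Fix $i$ and a coordinate vector in $\mathbb R^{n+m}$. Let $\zeta=(y,v)$ solve $\mathcal L\zeta=0$, with $v$ constant and with $\zeta(t_i)$ equal to that vector. Let $\chi$ be a rescaled smooth cutoff that equals one near $t_i$ and is supported in $|t-t_i|<|I|/M$. Then
$$(\tilde y,\tilde v)=\chi\zeta-\mathcal R\mathcal L(\chi\zeta)$$
solves the variational equation. It has the prescribed value at $t_i$ and vanishes at the other grid points. Its $C^l$ norm is at most $CM^{l+p+1}$.

Extend it periodically. Since $1$ is not a multiplier, it is the derivative of $z_w$ in the direction
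$$\tilde w=\kappa_1^{-1}\big(\tilde v-\partial_x(\kappa_0+\kappa_1w')\tilde y\big).$$
Truncating the Fourier series of $\tilde w$ at degree $N$ causes a uniform error of at most
$$CM^{l+p+1}N^{1-l}\le CM^{-2}.$$
These truncations form the columns of a matrix $H$ of polynomially bounded norm, and $\|JH-\mathrm{Id}\|\le C/M$. Hence $H(JH)^{-1}$ is the required right inverse.

*Step 2: the probability bound.* Put $\varsigma=c\exp(-CN^{1/s})$, with the constants of (17). In distribution, $w=w'+\varsigma\xi$, where $\xi$ is standard Gaussian on $\mathcal T$ and independent of $w'$. Markov's inequality gives $\mathbb P(|\xi|>N)\le C/M$.

The number $\varsigma$ decays faster than every power of $M$. If $w\in\mathcal U$ and $|\xi|\le N$, then $w'$ therefore lies in the doubled ball. Condition on such a $w'$, and on the component of $\xi$ in $\ker J$. The remaining component is standard Gaussian in dimension $M(n+m)$, so its density is at most one.

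On $|\xi|\le N$, the derivative of $\xi\mapsto(z_{w'+\varsigma\xi}(t_i))_i$ differs from $\varsigma J$ by at most $\varsigma^2M^C$. By Step 1, on the convex slice of $\{|\xi|\le N\}$ fixed by the conditioning, this map multiplies distances by at least $\varsigma M^{-C}$. The preimage of $\mathcal E$ in the slice has volume at most
$$(M^C/\varsigma)^{M(n+m)}\operatorname{vol}(\mathcal E).$$
Because $(1+\varepsilon)/s<\gamma$, the first factor is at most $2^{M^{1+\gamma}}$ for large $M$. ∎

**Lemma 5.** Write $\ell=2^j$. Let $\mathcal S_j$ be deterministic finite families of Borel subsets of $X\times U$ such that, as $j\to\infty$,
$$\log_2|\mathcal S_j|\le\ell^{\,n+1+o(1)},\qquad\max_{S\in\mathcal S_j}\operatorname{vol}(S)\le2^{-\ell^{1-o(1)}}.$$
Let $\tau_j$ be the largest fraction of $I$ that $z_w$ spends in a single member of $\mathcal S_j$. Then $\sum_j\tau_j<\infty$ almost surely on $\{w\in\mathcal U\}$.

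*Proof.* Choose $n<\vartheta<1/\gamma$ and $M=\lceil\ell^\vartheta\rceil$. Let $\mathcal E\subset(X\times U)^M$ consist of the tuples that have at least $M/j^2$ entries in one member of $\mathcal S_j$. Summing over that member and over the positions of those entries gives
$$\operatorname{vol}(\mathcal E)\le|\mathcal S_j|\,C^M\,2^{-M\ell^{1-o(1)}/j^2}\le2^{-\ell^{\vartheta+1-o(1)}},$$
where $\vartheta>n$ was used. Since $\vartheta\gamma<1$, the right side of (18) is at most $C/M$.

The fraction of time spent in a set is the average, over grid positions, of the fraction of grid points in that set. Therefore
$$\mathbb E[\tau_j\mathbf 1_{w\in\mathcal U}]\le j^{-2}+C/M,$$
which is summable in $j$. ∎

**Theorem 1.** Let Assumption 1 hold.

(a) Suppose $x_d$ satisfies Assumption 2 and its Fourier coefficients are $O(\exp(-c|k|^{1/s}))$ for some $s<n$. Then $x_d$ is not analytically exciting.

(b) Suppose $w$ is given by (17) with $s>n$. Then, almost surely, every regular solution of (16) is analytically exciting.

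*Proof of (a).* One may assume $s\ge1$. Then $|k|^{1/s}$ is subadditive, so the Fourier series that are absolutely summable with weight $\exp(c|k|^{1/s}/2)$ form a Banach algebra. This algebra contains the components of $x_d$.

The real polynomials of degree at most $k$ form a space of dimension at least $k^n/n!$. For large $k$, there is consequently one such polynomial $P$, with $\|P\|_X=1$, for which $P(x_d)$ has no harmonics of order at most $k^n/(3\,n!)$.

By the Bernstein and Cauchy inequalities, the coefficients of $P$ have absolute sum at most $C^k$. The algebra norm of $P(x_d)$ is thus at most $C^k$. Since $n/s>1$, the polynomials $b_k=\varrho^{-nk}P\in\mathcal A_\varrho$ satisfy, for large $k$,
$$\|b_k\|_X=\varrho^{-nk},\qquad\sup_t|b_k(x_d(t))|\le\exp(-ck^{n/s}). \tag{19}$$
This contradicts (11).

*Proof of (b).* It suffices to consider one branch and one rational $\varrho>1$. The proof shows that a holomorphic function which is not small near the trajectory remains so, for most times, as the neighborhood shrinks to the trajectory itself.

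*Step 1: the exceptional sets.* Fix $1<\varrho_2<\varrho_1<\varrho$, and put
$$\ell=2^j,\qquad h_j=2^{-\ell},\qquad K_j=j^2\ell.$$
Among the holomorphic functions bounded by one on $E_{\varrho_1}$, choose a $2^{-2K_j}$-net $\mathcal N_j$ for the uniform norm on $E_{\varrho_2}$. Truncating and rounding Chebyshev series shows that one may take $\log|\mathcal N_j|\le CK_j^{n+1}$ [18].

Let $\mathcal S_j$ consist of the following subsets of $X\times U$:
$$S(\Psi)=\Big\{(x,u):\max_{D(x,h_j)}|\Psi|\ge2^{-K_j-\ell},\ \ |\Psi(x)|\le2^{-K_j-2\ell}\Big\},$$
$$S'(\psi)=\Big\{(x,u):\max_i|\psi_i(x)|\ge2^{-\ell},\ \ |\psi(x,u)|\le2^{-2\ell}\Big\}.$$
Here $\Psi\in\mathcal N_j$, and $\psi$ is affine in $u$ with coefficients in $\mathcal N_j$.

Lemma 3(b) gives $\operatorname{vol}S(\Psi)\le C2^{-c\ell/j^2}$. For large $j$, a nonempty $u$-section of $S'(\psi)$ requires $|\psi_i(x)|\ge c2^{-\ell}$ for some $i\ge1$. This confines $u_i$, given the other inputs, to an interval of length $C2^{-\ell}$. Hence $\operatorname{vol}S'(\psi)\le C2^{-\ell}$.

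Lemma 5 now applies. Fix a realization for which its conclusion holds, and write $(x_d,u_d)=z_w$. Choose $j_0$ large, with $\sum_{j\ge j_0}\tau_j\le1/8$.

*Step 2: functions of the state.* Let $b$ be holomorphic and bounded by one on $E_\varrho$, with $\|b\|_X\ge2^{-K}$ and $K\ge1$. Define
$$G_j=\Big\{t\in I:\max_{D(x_d(t),h_j)}|b|\ge2^{-A_jK}\Big\},\qquad A_{j+1}=\Big(1+\frac{2n+3}{j^2}\Big)A_j.$$
By Lemma 3(a), $A_{j_0}$ can be chosen independently of $b$ so that $G_{j_0}=I$. The numbers $A_j$ increase to a finite limit $A_\infty$. The key estimate is
$$|G_j\setminus G_{j+1}|\le2\tau_j|I|. \tag{20}$$

The function $b$ may be far smaller than the precision of $\mathcal N_j$. It is therefore replaced by a holomorphic substitute for a power of $|b|$. Put $\lambda=K_j/(A_jK)$. Let $(\Psi_i)$ be an orthonormal basis of the holomorphic functions in $L^2(E_\varrho,|b|^{-2\lambda})$, and set $\mathcal K=(\sum_i|\Psi_i|^2)^{1/2}$.

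Demailly's approximation theorem [19, Proposition 3.1], applied to the plurisubharmonic function $\lambda\log|b|$ on the bounded convex domain $E_\varrho$, states that
$$C^{-1}|b(z)|^\lambda\le\mathcal K(z)\le Ch^{-n}\max_{D(z,h)}|b|^\lambda\qquad\text{whenever }D(z,h)\subset E_\varrho.$$
The constant is independent of $b$ and $\lambda$. Since $h_{j+1}^{-n}=2^{2n\ell}$, every $t\in G_j\setminus G_{j+1}$ satisfies
$$\max_{D(x_d(t),h_j)}\mathcal K\ge c2^{-K_j},\qquad\mathcal K(x_d(t))\le C2^{-K_j-3\ell}.$$
Also $\mathcal K\le C$ on a fixed neighborhood of $\overline{E_{\varrho_1}}$.

Form the random holomorphic function $\Psi=\sum_i\gamma_i\Psi_i$, with independent standard complex Gaussian coefficients. Each $\Psi(z)$ is Gaussian with variance $\mathcal K(z)^2$. The mean value inequality gives $\mathbb E\sup_{E_{\varrho_1}}|\Psi|^2\le C$. Consequently, for each $t\in G_j\setminus G_{j+1}$, the three bounds
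$$\sup_{E_{\varrho_1}}|\Psi|\le C,\qquad\max_{D(x_d(t),h_j)}|\Psi|\ge c2^{-K_j},\qquad|\Psi(x_d(t))|\le C2^{-K_j-3\ell}$$
hold together with probability at least $1/2$.

By Fubini's theorem, one realization satisfies them on at least half of $G_j\setminus G_{j+1}$. Divide it by $C$ and replace it by a nearest element $\tilde\Psi\in\mathcal N_j$. If $j_0$ is large enough, independently of $b$, the trajectory lies in $S(\tilde\Psi)$ at those times. This proves (20).

Summing (20) shows that $G=\bigcap_{j\ge j_0}G_j$ has measure at least $3|I|/4$. By continuity,
$$|b(x_d(t))|\ge2^{-A_\infty K}\qquad\text{for }t\in G.$$

*Step 3: separating the input.* Let $0\ne\phi\in\mathcal A_\varrho$, and write $\|\phi\|_X=2^{1-K}$, so that $K\ge1$. Apply Step 2 to a coefficient of $\phi$ with largest norm. Take the least $j\ge j_0$ with $\ell\ge A_\infty K+1$. Then $\ell\le CK$.

Approximate the coefficients of $\phi$ from $\mathcal N_j$, obtaining $\psi$. On $G$, one has $\max_i|\psi_i(x_d)|\ge2^{-\ell}$. The trajectory spends time at most $|I|/8$ in $S'(\psi)$. Hence $|\phi(x_d,u_d)|\ge2^{-2\ell-1}$ on a set of measure at least $|I|/2$. Thus $\|\phi\|_{\rm des}\ge c2^{-CK}$, which is (11). ∎

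For many systems, an exciting trajectory can be chosen without a model. Suppose
$$y^{(\nu)}=f_0(x)+g_0(x)u,\qquad x=(y,\dot y,\dots,y^{(\nu-1)}),$$
with $g_0$ invertible. Fully actuated Euler–Lagrange systems have this form. Let $\bar y$ be smooth and periodic, take $y_d=\bar y+w$, and suppose that $x_d$ lies in the interior of $X$.

For the pure integrator chain, this is a regular solution of (16) with closed-loop operator $(d/dt+1)^\nu$, driven by another series of the form (17). Invariance of (11) under changes of input then shows that, for $s>n$, almost every such $y_d$ excites all analytic systems of this form simultaneously. If $\bar y$ is a trigonometric polynomial and $a_k=c\exp(-k^{1/s})$, the same construction almost surely fails for $s<n$. The exponent $n$ therefore cannot be improved in either direction.

### B. Closed-loop guarantees and their converse

**Theorem 2.** Suppose Assumptions 1–3 hold and $x_d$ is analytically exciting. There are $\bar\rho,C,\alpha>0$, independent of the network sizes, with the following property. Let any controller achieve $\rho_0\le\bar\rho$ in the first period, and use (7)–(10) thereafter. If $\delta_j,\epsilon_{c,j}\le\bar\rho$ for all $j$, then $\sup_j\rho_j\le C\bar\rho$, and
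$$\limsup_j\rho_j\le C\limsup_j\delta_j,\qquad\limsup_j\Delta_j\le C\limsup_j(\delta_j+\epsilon_{c,j})^\alpha.$$
In particular, if the disturbance and the reconstruction errors tend to zero, then $e\to0$ and $\hat\mu_j\to\mu^*$ uniformly on $\mathcal Z_0$.

*Proof.* Fix a small $\theta>0$. Suppose inductively that $\rho_j\le\theta$, and take $\bar\rho\le\theta$. On $\mathcal Z_0$, one has $c|e|^2\le V^*\le C|e|^2$ and $|\nabla V^*|\le C|e|$. The HJB equation and (13) give, during period $j+1$,
$$\dot V^*\le-cV^*+C\sqrt{V^*}\,\big(|\hat u_j-u_d|+|d|\big).$$
Let $y_j=\sqrt{V^*(e(j),j)}$ and $\pi_j=\|\hat u_j-u_d\|_{L^2(0,1)}$. Integration yields constants $\lambda<1$ and $C_1$ such that
$$y_{j+2}\le\lambda y_{j+1}+C_1(\pi_j+\delta_{j+1}),\qquad\rho_{j+1}\le C_1(y_{j+1}+\pi_j+\delta_{j+1}).$$
The second bound is $O(\theta)$ and holds up to any exit time. For small $\theta$, it excludes an exit from $\mathcal Z_0$.

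By (12), $\pi_j\le C\delta_j+C\theta^\alpha\rho_j$. Define
$$Y_j=y_{j+1}+\frac{1-\lambda}{2C_1}\rho_j.$$
For sufficiently small $\theta$, the preceding inequalities imply
$$Y_{j+1}\le\frac{1+\lambda}{2}Y_j+C(\delta_j+\delta_{j+1}).$$
Since $Y_0\le C\rho_0$, a small $\bar\rho$ keeps every $\rho_j$ below $C\bar\rho\le\theta$, which closes the induction. The same recursion gives the ultimate tracking bound. The bound on $\Delta_j$ then follows from (13). ∎

For the converse, let $\Theta(\varrho,\lambda)$ be the family of systems
$$\dot x=f(x)+g(x)\big(u+v\,\phi(x,u)\big)+d,\qquad\phi\in\mathcal A_\varrho,\quad v\in\mathbb R^m,\quad|v|\le\lambda. \tag{21}$$
For small $\lambda$, each of them admits $x_d$, and Lemma 1 provides their value functions on a common tube. The errors $\rho_j$ and $\Delta_j$ always refer to the system being controlled.

A *learning controller* is any deterministic causal rule that produces $u$, $\hat V_j$ and $\hat\mu_j$ from the measured state. Its memory and computation are unrestricted.

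**Definition 2.** Let $0<\beta\le1$. The optimal solution is *learnable with tracking exponent $\beta$* if, for every $\varrho>1$, there are $\lambda,e_0,\bar\rho,C,\alpha>0$ with the following property. For each sufficiently small $\delta>0$, some learning controller keeps $x$ in $X$ and achieves
$$\sup_j\rho_j\le C,\qquad\limsup_j\rho_j\le C\delta^\beta,\qquad\limsup_j\Delta_j\le C\delta^\alpha. \tag{22}$$
It must do so from $e(0)=0$, for every system in $\Theta(\varrho,\lambda)$, and for every disturbance with $\sup_j\|d\|_j\le\bar\rho$ and $\limsup_j\|d\|_j\le\delta$.

As in Theorem 2, the bounds involve only the ultimate size of the disturbance. A controller therefore cannot rely on data from a transient.

**Theorem 3.** Suppose Assumptions 1 and 2 hold.

(a) The optimal solution is learnable with tracking exponent one if and only if $x_d$ is analytically exciting.

(b) Under the decay condition of Theorem 1(a), it is not learnable with any tracking exponent $\beta>0$.

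*Proof.* Suppose first that $x_d$ is analytically exciting. For small $\lambda$, the input changes in (21) and their inverses have uniformly bounded holomorphic coefficients. Hence the constants in Assumption 1 and in (11) are uniform over the family. By Lemma 1, so are those in Assumption 3, and thus those in Theorem 2.

Applying the steady-state control of the central system during the first period gives $\rho_0\le C(\lambda+\bar\rho)$. The uniform analytic and $C^4$ bounds allow networks with $\epsilon_j,\epsilon_{c,j}\le\delta$ for the whole family. For small $\lambda$ and $\bar\rho$, Theorem 2 gives (22) with $\beta=1$.

Conversely, suppose (22) holds, and fix $\varrho$. Decrease $\lambda$, $e_0$ and $\alpha$ so that Lemma 1 applies and $\alpha\le1$. Since $\nabla^2V^*(0,0)$ is positive definite and $g$ has full rank, $\mu^*(\cdot,0)$ is not identically zero near the origin. Choose a small fixed $v\ne0$ and a cube $Y$ within distance $e_0/2$ of $x_d(0)$ such that
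$$v^TR\,\mu^*(x-x_d(0),0)\ge c>0\qquad\text{on }Y.$$

Run the controller designed for level $\delta$ on the central system with $d=0$, obtaining a record $(x,u)$. Suppose that $\phi\in\mathcal A_\varrho$ satisfies
$$\|\phi\|_{\rm des}\le\delta,\qquad\limsup_j\|\phi(x,u)\|_j\le C\delta. \tag{23}$$
The same record is produced by (21) with the disturbance $d=-g(x)v\phi(x,u)$. If $|v|$ is small enough, independently of $\phi$ and $\delta$, this disturbance meets both bounds in Definition 2. The controller returns identical estimates for the two systems. Denote the value, the policy and the steady-state control of (21) by $\tilde V$, $\tilde\mu$ and $\tilde u_d$. Then
$$|\tilde V-V^*|+|\tilde\mu-\mu^*|\le C\delta^\alpha\qquad\text{on }\mathcal Z_0.$$
Moreover, $\tilde u_d+v\phi(x_d,\tilde u_d)=u_d$, which gives $\|\tilde u_d-u_d\|_{L^2(0,1)}\le C\delta$.

Now start the undisturbed system (21) at any $x^0\in Y$ at phase zero. Use a constant input $u^0$, equal to zero or to a coordinate vector. The resulting path also solves the central system with input $u^0+v\phi$. Subtracting the two instances of (5) gives
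$$\frac{d}{dt}(\tilde V-V^*)=2(\mu^{*T}Rv)\,\phi(x,u^0)+O\big(\delta^\alpha+|\tilde u_d-u_d|\big).$$
Integration over a short interval $[0,\tau]$ yields
$$\tau|\phi(x^0,u^0)|\le C(\delta^\alpha+\tau^2).$$
Taking $\tau=\delta^{\alpha/2}$ gives $\|\phi\|_Y\le C\delta^{\alpha/2}$. By Lemma 3(a), there is $\alpha'>0$ such that (23) implies
$$\|\phi\|_X\le C\delta^{\alpha'}. \tag{24}$$

If $\beta=1$, then $\|\phi(x,u)\|_j\le\|\phi\|_{\rm des}+C\rho_j$ shows that (23) holds for every small $\delta\ge\|\phi\|_{\rm des}$. Thus (24) gives (11), which completes (a).

For (b), take the polynomials $b_k$ of (19). Set
$$N=\lceil1/\beta\rceil,\qquad\phi=b_k^N,\qquad\delta^\beta=\exp(-ck^{n/s}).$$
Along the record, $|b_k(x)|\le\delta^\beta+C\rho_j$, so (22) implies (23). Then (24) requires $\varrho^{-nkN}\le C\exp(-ck^{n/s})$ for all large $k$. This is impossible because $s<n$. ∎

## V. Conclusion

For analytic control affine systems and smooth periodic desired trajectories that satisfy the rank condition, excitation along the desired trajectory suffices for robust learning of the optimal tracking solution exactly when (11) holds. The threshold for this condition is Gevrey order $n$, regardless of the number of inputs. Above it, an arbitrarily small Gaussian component in a regular desired trajectory is almost surely enough. Two convex updates per period then learn the steady-state control, the value function and the policy without probing. Below it, and in particular for every periodic finite sum of sinusoids, no controller can bound both the tracking error and the learning error by powers of the disturbance level.

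The closed-loop result is local and assumes exact state measurements. The exponent $\alpha$ has not been estimated and may be small, and the computational cost of (9) has not been analyzed. The critical case $s=n$, nonperiodic desired trajectories, and the multilayer networks also proposed in [1] are not treated.
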